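# Identification of Measure-Preserving Latent Dynamics through Unknown Noise: Zero Entropy Is the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent identification theory for climate time series recovers a hidden process from three noisy measurements under injectivity conditions, but excludes measure-preserving latent dynamics. We determine how far this exclusion can be lifted for deterministic, invertible, ergodic dynamics. The law of the whole observed process identifies the model for every regular injective channel if and only if the dynamics has zero entropy. At any entropy, such channels reveal the Pinsker factor, which is the perfectly predictable part of the system, and no larger factor is guaranteed. The lower bound is a single process of angles that is generated by every Bernoulli system with entropy above a chosen positive level, together with every causal graph on all but one of the observed variables. These channels are continuous after a measurable relabeling of the latent states. Finally, no fixed number of consecutive measurements suffices, even for orthogonal transition matrices and smooth channels.

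## 1 Introduction

A hidden process is often recovered by treating neighboring observations as repeated measurements of one state. For finitely many states, three observations suffice under rank conditions (Gassiat et al., 2016), and longer windows allow emission laws that are merely distinct (Alexandrovich et al., 2016). For continuous states, identification has been proved under additive noise (Gassiat et al., 2020). For general noise, the usual approach replaces rank conditions by injectivity of integral operators (Hu & Schennach, 2008; Hu & Shum, 2012).

The NCDL framework (Anonymous; later version Fu et al., 2026) applies this approach to climate data. It allows state-dependent noise and a causal graph among the observed variables. Its Definition 2.1 requires that the latent transformation not be measure-preserving, and an ablation with an orthogonal transition matrix is offered as evidence that the requirement is necessary.

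The excluded case is a basic one for climate. Periodic and quasi-periodic forcing preserve a probability measure, and so does deterministic motion on an attractor in statistical equilibrium. We therefore ask three questions. *(i)* Which measure-preserving systems can be identified through unknown noise? *(ii)* What remains identifiable for the others? *(iii)* How many consecutive measurements are needed? Our contributions are as follows.

1. We adapt Furstenberg's (1967) filtering idea to unknown channels. Zero-entropy systems, including orthogonal transitions, are identifiable from the whole observed process. At positive entropy, injectivity yields the Pinsker factor and a positive lower bound on the entropy.
2. Our main result is a matching lower bound. Every invertible ergodic system of positive entropy has injective channels for which identification fails. The rivals can have any entropy above a chosen positive level, and any graph on all but one observed variable.
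3. We show that no fixed window suffices for the class of orthogonal transitions.

## 2 Problem Setup

NCDL does not define "measure-preserving" formally. We use the meaning from ergodic theory. A *system* is an invertible, ergodic, measure-preserving map $f$ of a standard probability space $(\mathcal Z,\mu)$.

**Definition 2.1 (Measure-Preserving Model).** *A model consists of a system and a channel $K(\cdot\mid z)$, with density $p(x\mid z)$. We draw $z_0\sim\mu$ and set $z_t=f^t(z_0)$ for $t\in\mathbb Z$. Given the latent path, the $x_t$ are independent with laws $K(\cdot\mid z_t)$.*

**Definition 2.2 (Regular Model).** *A model, or its channel, is regular if the following hold after relabeling $\mathcal Z$ by an isomorphism of probability spaces.*

*(i) $\mathcal Z\subseteq\mathbb R^{d_z}$, $f$ is a homeomorphism, and $p(x\mid z)$ is jointly continuous and lies between two positive constants.*

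*(ii) The operators $L_{x_{t+1}|z_t}$ and $L_{x_{t-1}|x_{t+1}}$ are injective on bounded functions.*

*(iii) The map $z\mapsto K(\cdot\mid z)$ is one-to-one.*

**Explanation.** Here $L_{b|a}$ is the integral operator with kernel $p(b\mid a)$, and latent densities are taken relative to $\mu$. Thus $L_{x_{t+1}|z_t}$ is injective when $E[u(z_t)\mid x_{t+1}]=0$ forces $u=0$ for bounded $u$. These are the assumptions of Theorem 3.2 of NCDL, with positivity added. A deterministic transition has no density, so (i) concerns the law of $(x_{t-1},x_t,x_{t+1},z_t)$.

**Definition 2.3 (Equivalence and Confusion).** *Two models are equivalent if $(\hat z_t,\hat x_t)_t$ has the law of $(h_z(z_t),x_t)_t$ for a measurable bijection $h_z$ between sets of full measure. A regular model is identifiable if every regular model with the same observed law is equivalent to it. Two systems are confusable if they carry regular models with the same observed law.*

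**Notation.** Write $\operatorname{ent}(f)$ for the Kolmogorov–Sinai entropy. The *Pinsker factor* is the largest factor of zero entropy. Its σ-algebra is $\Pi$ for the latent system and $\Pi_x$ for the observed process. A system is *Bernoulli* if it is isomorphic to the shift on an i.i.d. sequence. We write $\mathbb T=\mathbb R/\mathbb Z$ and compare σ-algebras modulo null sets.

## 3 Main Results

### 3.1 Phase I: What the Observed Process Determines

**Theorem 3.1 (Identifiability at Zero Entropy).** *Suppose that $\operatorname{ent}(f)=0$ and (iii) holds. Then $z_t$ is almost surely a function of $(x_s)_{s<t}$. Let a second model have the same observed law and satisfy (iii). The two are equivalent if the second is either*

*a) a measure-preserving model of zero entropy, or*

*b) a stationary hidden Markov model, deterministic or not, with $L_{x_{t+1}|\hat z_t}$ injective.*

**Proof sketch.** The law of $x_t$ given $\Pi_x$ is determined by the observed law. We show that it equals $K(\cdot\mid z_t)$ in both models. See Appendix B.1.

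**Discussion of assumptions.** The true model needs no injective operator. Rotations have zero entropy, so an orthogonal transition is not in itself an obstacle. The channel is recovered along with the state, and hence so are all conditional independences among the observed variables given $z_t$.

For a finite-valued function $\xi$, put $\xi_t=\xi(x_t)$ and define

$$\beta=\sup_\xi I(\xi_0;\xi_{>0}\mid\xi_{<0}).$$

Each term is the entropy rate minus the erasure entropy of Verdú & Weissman (2008).

**Theorem 3.2 (Identifiability of the Predictable Part).** *Suppose that a measure-preserving model satisfies (iii) and that $L_{x_{t+1}|z_t}$ is injective.*

*a) $\Pi=\Pi_x$, so the observed law determines the Pinsker factor.*

*b) Every measure-preserving model with this observed law has entropy at least $\beta$. Moreover, $\beta>0$ if and only if $\operatorname{ent}(f)>0$.*

The proof is in Appendix B.2.

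### 3.2 Phase II: What the Observed Process Does Not Determine

**Theorem 3.3 (One Process for All Entropies and Graphs).** *Fix a system $W$, possibly a single point, a number $H_0>0$ and an integer $d\ge0$. There is one stationary process on $\mathbb T^{1+d}$ with the following property.*

*Let $\Sigma$ be any Bernoulli system with entropy in $[H_0,\infty]$, and let $G$ be any DAG on $\{1,\dots,d\}$. Then the process is generated by a regular model with latent system $W\times\Sigma$ and structural equations*

$$x_{t,0}=s_{t,0},\qquad x_{t,i}=\sum_{j\in\mathrm{pa}_G(i)}B_{ij}x_{t,j}+s_{t,i}\pmod 1. \tag{1}$$

*The edge weights are nonzero integers, and the $s_{t,i}$ are independent given $z_t$. Conditionally on $z_t$, the vector $x_t$ is Markov and faithful to $G$ with the isolated vertex $0$ added.*

*If $W$ is a point, the relabeling can be chosen so that $\mathcal Z\subset\mathbb R^2$ and both $f$ and $p(x\mid z)$ are restrictions of $C^\infty$ maps on open sets.*

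**Proof sketch.** Represent $\Sigma$ by i.i.d. letters $\omega_u$ from a countable alphabet. For each offset $j\in\mathbb Z$, we build functions of one letter, called the features of *view* $j$. Each view is rich enough to approximate the indicator of every letter. Yet a product of features from distinct views has the same expectation in every model.

The observation at time $t$ reads $\omega_u$ through view $u-t$. One observation therefore probes the entire state, which gives injectivity. No letter is ever read twice through the same view, which makes the observed laws equal. See Appendix B.3.

**Theorem 3.4 (Zero Entropy Is the Threshold).** *All regular models over a system $f$ are identifiable if and only if $\operatorname{ent}(f)=0$. If $\operatorname{ent}(f)>0$, the following hold.*

*a) For each $\varepsilon>0$, some regular model over $f$ shares its observed law with regular models of every entropy in $[\varepsilon,\infty]$.*

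*b) For each $e\ge1$, the regular channels that give non-identifiable models are dense, in $L^1(dx\,d\mu)$, among all channel densities on $\mathbb T^e$.*

*c) A system is a factor of every system confusable with $f$ if and only if it is a factor of the Pinsker factor of $f$.*

**Proof sketch.** Austin's (2018) weak Pinsker theorem writes $f$ as $W\times\Sigma$ with $\operatorname{ent}(W)$ small, and Theorem 3.3 replaces $\Sigma$. See Appendix B.4.

**Corollary 3.5 (Classification of Product Systems).** *Let $W_1,W_2$ have zero entropy and let $\Sigma_1,\Sigma_2$ be Bernoulli with positive entropy. Then $W_1\times\Sigma_1$ and $W_2\times\Sigma_2$ are confusable if and only if $W_1\cong W_2$.*

**Discussion.** The two phases match. Theorem 3.4c shows that the factor in Theorem 3.2a cannot be enlarged. Theorem 3.2b shows that no single process can serve all positive entropies, so a level $H_0>0$ is necessary in Theorem 3.3.

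For example, hyperbolic toral automorphisms are Bernoulli (Katznelson, 1971). Any two are therefore confusable, whatever their dimensions and Lyapunov exponents. In the original torus coordinates, the channels are only asserted to be measurable.

## 4 Implications for Estimation

Theorem 3.1 uses the whole process. An estimator that matches only the law of a fixed window cannot have the same guarantee.

**Theorem 4.1 (No Fixed Window for Orthogonal Transitions).** *Let $m\ge3$, and let $\alpha\in\mathbb T^a$ and $\alpha'\in\mathbb T^{a'}$ be ergodic rotations with $a,a'\ge1$. Define $f(j,u)=(j+1,u+\alpha)$ on $\mathbb Z_m\times\mathbb T^a$, and define $f'$ likewise. There are regular $C^\infty$ channels into $\mathbb T$ for which $m$ consecutive observations have the same law under $f$ and $f'$.*

**Proof sketch.** We add features to the two channels in turn. Each addition imposes finitely many linear equations on the other model, and high-frequency perturbations keep them solvable. See Appendix B.5.

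**Explanation.** The map $f$ is an orthogonal matrix acting on a compact subset of $\mathbb R^{2+2a}$. If $a\ne a'$, the systems have eigenvalue groups of different ranks and are not isomorphic. By Theorem 3.1, some longer window then distinguishes the two models.

## 5 Conclusion

Given the whole observed law, the exclusion of measure-preserving dynamics can be lifted for exactly those invertible ergodic systems that have zero entropy. For the others, regularity guarantees the Pinsker factor and no larger factor.

Two questions remain open. One is whether Corollary 3.5 extends to systems that are not such products. The other is whether identification can fail for Anosov diffeomorphisms with injective channels that are smooth in the original coordinates.

## References

G. Alexandrovich, H. Holzmann, and A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika*, 103, 2016.

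Anonymous. Identification of nonparametric dynamic causal model and latent process for climate analysis. Manuscript under double-blind review.

T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 128, 2018.

B. Deaner. Controlling for latent confounding with triple proxies. arXiv:2204.13815, 2023.

P. Erdős and E. G. Straus. On linear independence of sequences in a Banach space. *Pacific J. Math.*, 3, 1953.

M. Fu, B. Huang, Z. Li, Y. Zheng, I. Ng, G. Chen, Y. Hu, and K. Zhang. Learning general causal structures with hidden dynamic process for climate analysis. *ICML*, 2026.

H. Furstenberg. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory*, 1, 1967.

H. Furstenberg, Y. Peres, and B. Weiss. Perfect filtering and double disjointness. *Ann. Inst. H. Poincaré Probab. Statist.*, 31, 1995.

É. Gassiat, A. Cleynen, and S. Robin. Inference in finite state space non parametric hidden Markov models and applications. *Stat. Comput.*, 26, 2016.

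É. Gassiat, S. Le Corff, and L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *JMLR*, 21, 2020.

E. Glasner. *Ergodic Theory via Joinings*. AMS, 2003.

E. Glasner, J.-P. Thouvenot, and B. Weiss. Entropy theory without a past. *Ergodic Theory Dynam. Systems*, 20, 2000.

Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 2008.

Y. Hu and M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics*, 171, 2012.

Y. Katznelson. Ergodic automorphisms of $T^n$ are Bernoulli shifts. *Israel J. Math.*, 10, 1971.

S. P. Lalley. Beneath the noise, chaos. *Ann. Statist.*, 27, 1999.

D. S. Ornstein. *Ergodic Theory, Randomness, and Dynamical Systems*. Yale University Press, 1974.

Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh, and C.-B. Schönlieb. When is a system discoverable from data? Discovery requires chaos. arXiv:2511.08860, 2025.

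P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2001.

S. Verdú and T. Weissman. The information lost in erasures. *IEEE Trans. Inform. Theory*, 54, 2008.

C. Werndl. Are deterministic descriptions and indeterministic descriptions observationally equivalent? *Stud. Hist. Philos. Mod. Phys.*, 40, 2009.

## A Background Results

We use five published facts. For F1–F3, see Glasner (2003) and Glasner et al. (2000). Below, $\xi$ is a finite-valued stationary process defined on a system with Pinsker algebra $\Pi$.

- **F1 (Pinsker; Rokhlin–Sinai).** The past tail and the future tail of $\xi$ both equal $\Pi\cap\sigma(\xi)$. Given this algebra, $\xi$ is independent of $\Pi$.
- **F2.** Taking the product of a system with a Bernoulli system preserves ergodicity and does not enlarge the Pinsker algebra.
- **F3 (Abramov–Rokhlin).** For a factor $\mathcal F$, the entropy of $\mathcal F\vee\sigma(\xi)$ is $\operatorname{ent}(\mathcal F)+H(\xi_0\mid\xi_{<0},\mathcal F)$.
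- **F4 (Ornstein, 1974).** Bernoulli systems of equal entropy, finite or infinite, are isomorphic.
- **F5 (Austin, 2018).** For each $\delta>0$, every system is isomorphic to $W\times\Sigma$ with $\Sigma$ Bernoulli and $\operatorname{ent}(W)<\delta$.

## B Theorem Proofs

### B.1 Proof of Theorem 3.1

Write $x_t$ as a function of $z_t$ and i.i.d. uniform noise. By F2, the joint system has Pinsker algebra $\Pi\subseteq\sigma(z_0)$, and $\Pi_x=\Pi\cap\sigma(x)$.

**Lemma B.1.** *In any measure-preserving model, let $F$ be bounded and $\Pi$-measurable, and let $\Phi$ be a bounded function of $x$. Then $E[F\mid x]$ is measurable with respect to each of $\Pi_x$, $\sigma(x_{<0})$ and $\sigma(x_{>0})$. Also $E[\Phi\mid\Pi]=E[\Phi\mid\Pi_x]$.*

*Proof.* Take refining finite quantizations $\xi^k$ that generate the observation σ-algebra. By F1, $E[F\mid\xi^k]$ has all three measurability properties. It converges to $E[F\mid x]$. Consequently,

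$$E[\Phi F]=E\big[\Phi\,E(F\mid x)\big]=E\big[E(\Phi\mid\Pi_x)E(F\mid x)\big]=E\big[E(\Phi\mid\Pi_x)F\big].\qquad\square$$

**Step 1: the true model.** Let $Q(x)$ be the conditional law of $x_0$ given $\Pi_x$. The map $Q$ depends only on the observed law. By Lemma B.1, $Q(x)$ is almost surely a function of $x_{<0}$, and also a function of $x_{>0}$.

At zero entropy $\Pi=\sigma(z_0)$, so the lemma gives

$$K(\cdot\mid z_0)=Q(x). \tag{2}$$

By (iii) and the Lusin–Souslin theorem, $z\mapsto K(\cdot\mid z)$ has a measurable inverse on its range. Hence $z_0$ is a function of $x_{<0}$.

**Step 2: the rival.** In case a), Step 1 also gives $\hat K(\cdot\mid\hat z_0)=Q(x)$.

In case b), fix a bounded $\varphi$ and put $F=\int\varphi\,dQ(x)$. In the rival, $x_{<0}$ and $x_{>0}$ are independent given $\hat z_0$. Since $F$ is a function of each, it is a function of $\hat z_0$. By (2),

$$E[(\varphi(x_0)-F)\psi(x_1)]=0\quad\text{for all bounded }\psi .$$

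This is a property of the observed law, so it holds in the rival. There we may replace $\varphi(x_0)$ by $E[\varphi(x_0)\mid\hat z_0]$. Injectivity gives $E[\varphi(x_0)\mid\hat z_0]=F$. Thus again $\hat K(\cdot\mid\hat z_0)=Q(x)$.

By stationarity these identities hold at all times, and $h_z=\hat K^{-1}\circ K$ is the required equivalence. ∎

### B.2 Proof of Theorem 3.2

**Part a).** Let $F$ be bounded and $\Pi$-measurable. By Lemma B.1, $F-E[F\mid x]$ is $\Pi$-measurable, hence a function of $z_0$. Its conditional mean given $x_1$ is zero. Injectivity gives $F=E[F\mid x]$.

**Part b).** In any measure-preserving model, F3 and conditional independence give

$$H(\xi_0\mid\xi_{<0})\le\operatorname{ent}(f)+H(\xi_0\mid z_0),\qquad H(\xi_0\mid z_0)=H(\xi_0\mid z_0,\xi_{\ne0})\le H(\xi_0\mid\xi_{\ne0}).$$

Hence $\beta\le\operatorname{ent}(f)$.

Now suppose that $\beta=0$. Take simple functions $\varphi,\psi$ and put $\xi=(\varphi,\psi)$. For every $s$, the variable $\xi_s$ is independent of $\xi_{>s}$ given $\xi_{<s}$. Thus $E[\psi(x_1)\mid\xi_{\le s}]$ is the same for all $s\le0$. Letting $s\to-\infty$ and using F1, it equals $E[\psi(x_1)\mid\Pi]$. Therefore

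$$E[\varphi(x_0)\psi(x_1)]=E\big[E(\varphi(x_0)\mid\Pi)\,\psi(x_1)\big].$$

It follows that $E[\varphi(x_0)\mid z_0]-E[\varphi(x_0)\mid\Pi]$ has conditional mean zero given $x_1$, so it vanishes. By (iii), $z_0$ is $\Pi$-measurable, and $\operatorname{ent}(f)=0$. ∎

### B.3 Proof of Theorem 3.3

We prove a slightly more general statement for use in B.4. Write $x=(y,\theta)\in\mathbb T^e\times\mathbb T^d$. Let $w\mapsto\kappa(\cdot\mid w)$ be a measurable map on $W$ with finitely many values, each a positive trigonometric polynomial density on $\mathbb T^e$. The conditional density of $y$ will be uniformly within any prescribed $\delta>0$ of $\kappa$. The theorem is the case $e=1$, $\kappa=1$.

A *scenario* is a pair $(H,G)$ with $H\in[H_0,\infty]$. There are finitely many graphs $G$. The degree of a trigonometric polynomial means its largest degree in any one variable.

**Step 1: faithful mechanisms.** Fix $G$. The weights that make a linear Gaussian model with unit noise variances unfaithful lie in a proper algebraic set (Spirtes et al., 2001, Theorem 3.2). Choose nonzero integer weights $B$ outside this set. Then $I-B$ is an automorphism of $\mathbb T^d$ and preserves Haar measure.

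Run the equations $\theta=B\theta+s$ modulo 1 with independent $N(0,\sigma^2)$ noise. Represent $\theta$ in $[-\frac12,\frac12)^d$. As $\sigma\to0$, the law of $\theta/\sigma$ tends in total variation to the faithful Gaussian law.

A conditional independence $p_{abC}\,p_C=p_{aC}\,p_{bC}$ survives $L^1$ limits, as one sees along an almost everywhere convergent subsequence. There are finitely many such statements, so the law is faithful for small $\sigma$. For the same reason it stays faithful when the noise densities are replaced by sufficiently close positive trigonometric polynomial densities $g_1,\dots,g_d$. Let $L_0\ge1$ exceed their degrees for all $G$.

**Step 2: the alphabet.** Fix a sequence $j_1,j_2,\dots$ containing every integer infinitely often. Stage $n$ will create finitely many feature labels, all in view $j_n$. For $n\ge1$, define the following objects recursively. None depends on the scenario.

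- $\mathcal T_n$ is the space of real trigonometric polynomials on $\mathbb T^d$ of degree at most $D_n$. Choose $D_n\ge n$ so that it contains $\prod_iq_i(((I-B)\theta)_i)$ for every $G$ and all $q_i$ of degree at most $L_{n-1}$.
- Choose $L_n\ge L_{n-1}$ so that $\chi((I-B)^{-1}s)$ has degree at most $L_n$ for every $G$ and every $\chi\in\mathcal T_n$.
- $\mathcal M_n$ consists of all sets of earlier labels with at most one label from each view and none from view $j_n$. It includes the empty set.
- Fix a basis $e_1,\dots,e_{N_n}$ of $\mathcal T_n^{\mathcal M_n}$. Stage $n$ creates $N_n+1$ labels.
- The block $A_n$ is the set of sign vectors with one coordinate $\tau_\nu$ for each earlier label $\nu$, and one coordinate $\tau_{i,l}$ for each $i\le d$ and $l\le2L_n$.

Let $A_0=(\mathbb Z_{L_0})^d$, and let $A_*$ be a countably infinite set of spare letters. Identify the disjoint union $A$ of all these sets with $\{1,2,\dots\}$. Choose targets $a_n\in A_*\cup A_0\cup\dots\cup A_{n-1}$ so that every pair $(j,a)$ equals $(j_n,a_n)$ infinitely often.

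Spread a mass $p_n>0$ uniformly over each $A_n$, $n\ge0$. Take these masses so small that $\sum p_n<1$ and the entropy is below $H_0$ when $A_*$ counts as one letter. Positive probability vectors on $A_*$ attain every entropy in $(0,\infty]$. We can therefore distribute the remaining mass to obtain a fully supported law $P$ on $A$ with entropy $H$. By F4, we may take $\Sigma$ to be the shift on $(A^{\mathbb Z},P^{\mathbb Z})$.

**Step 3: noise and features.** Let $\psi_1,\psi_2,\dots$ list $\cos2\pi s,\sin2\pi s,\cos4\pi s,\sin4\pi s,\dots$. For constants $\eta_n>0$ chosen below, set

$$q_i(s\mid a)=\begin{cases}1,&a\in A_*,\\ g_i(s-k_i/L_0),&a=k\in A_0,\\ 1+\eta_n\sum_{l\le2L_n}\tau_{i,l}\psi_l(s),&a=\tau\in A_n,\ n\ge1,\end{cases}$$

and let $\rho(\theta\mid a)=\prod_iq_i(((I-B)\theta)_i\mid a)$.

A feature $v_\nu:A\to\mathbb R$ created at stage $n$ is the sum of two parts. Its *head* is supported on $A_n\cup\{a_n\}$. Its *tail* equals $\eta_m\tau_\nu$ on each block $A_m$ with $m>n$, and is zero elsewhere.

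To define the heads, put $v_\alpha=\prod_{\nu\in\alpha}v_\nu$. For $u$ supported on $A_n\cup\{a_n\}$, put

$$\Lambda_n(u)=\Big(\sum_aP(a)\,u(a)\,v_\alpha(a)\,\rho(\cdot\mid a)\Big)_{\alpha\in\mathcal M_n}.$$

On $A_n$ we have

$$v_\alpha=\eta_n^{|\alpha|}\tau_\alpha,\qquad\rho=\sum_\lambda\eta_n^{|\lambda|}\tau_\lambda\,\psi_\lambda((I-B)\theta).$$

Here $\lambda$ selects at most one index $l$ for each $i$, and the subscripts denote products. The functions $\tau_\alpha\tau_\lambda$ are orthonormal for the uniform law on $A_n$. So $\Lambda_n$ sends

$$p_n^{-1}\eta_n^{-|\alpha|-|\lambda|}\tau_\alpha\tau_\lambda1_{A_n}$$

to the vector with $\psi_\lambda((I-B)\theta)$ in position $\alpha$ and zeros elsewhere. By the choice of $L_n$, there are functions $u_k$ supported on $A_n$ with $\Lambda_n(u_k)=e_k$ for $1\le k\le N_n$. We choose them independently of $H$.

By the choice of $D_n$, we can write $\Lambda_n(1_{a_n})=\sum_k\gamma_{n,k}e_k$. Define

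$$u_0=1_{a_n}-\sum_{k\ge1}\gamma_{n,k}u_k,\qquad\text{so that }\Lambda_n(u_0)=0. \tag{3}$$

The heads of stage $n$ are $u_0,\dots,u_{N_n}$.

They involve only $\eta_1,\dots,\eta_n$. Since $P(a_n)\le1$, induction shows that each head and each $\gamma_{n,k}$ is bounded uniformly over scenarios. We can thus choose the $\eta_n$ successively, independently of the scenario, so that

$$\eta_n\le4^{-L_n}\min_{a\in A_n}2^{-a^2},\qquad\eta_n\Big(1+\sum_k|\gamma_{m,k}|\Big)\le\frac1m\quad(m<n). \tag{4}$$

In particular, $\rho$ lies between two positive constants. Also $|v_\nu(a)|\le C_\nu2^{-a^2}$, with $C_\nu$ independent of the scenario.

**Lemma B.2.** *a) If $\alpha$ is a finite set of labels from distinct views, then $E_P[v_\alpha\,\rho(\theta\mid\cdot)]$ does not depend on the scenario. Neither does $E_P[v_\alpha]$.*

*b) Each $1_a$ is a uniform limit of linear combinations of features from any given view. This remains true after deleting finitely many features.*

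*Proof.* a) If $\alpha$ is empty, the expectation is $1$, because $\rho$ averages to $1$ on every block and equals $1$ on $A_*$.

Otherwise let $\nu$ be the latest label in $\alpha$, created at stage $n$. It is unique, since each stage uses one view. Then $\alpha\setminus\{\nu\}\in\mathcal M_n$. On each later block, the sign $\tau_\nu$ occurs exactly once in the product, so the block contributes zero. The expectation is therefore a component of $\Lambda_n$ applied to the head of $v_\nu$. That vector is $e_k$ or $0$ in every scenario. Integrating over $\theta$ gives the second claim.

b) By (3), a combination of the heads of stage $n$ equals $1_{a_n}$. By (4), the same combination of their tails is at most $1/n$ in absolute value. Every pair $(j,a)$ occurs at arbitrarily late stages. □

**Step 4: the channel.** Code $W$ by its itineraries through a countable generating family of sets that includes the level sets of $\kappa$. Pass to the support of the resulting law. Then $W$ is compact and totally disconnected, so it embeds in $\mathbb R$. Its map is a homeomorphism, its law has full support, and $\kappa$ is continuous.

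Choose an at most countable, linearly independent family with dense span in $C(W)$. For $z=(w,\omega)\in W\times A^{\mathbb Z}$, let $c_1,c_2,\dots$ list all products

$$b(w)\prod_{|j|\le r}v_{\nu_j}(\omega_j),$$

where $b$ belongs to that family, $r\ge1$, and $\nu_j$ belongs to view $j$. Use the same indexing in every scenario. Let $\varphi_1,\varphi_2,\dots$ list the nonconstant sines and cosines on $\mathbb T^e$. Define

$$p(y,\theta\mid z)=\Big[\kappa(y\mid w)+\sum_{l\ge1}\epsilon_lc_l(z)\varphi_l(y)\Big]\rho(\theta\mid\omega_0). \tag{5}$$

The constants $\epsilon_l>0$ do not depend on the scenario. We require $\epsilon_l\|c_l\|_\infty\le2^{-l}\min(\delta,\frac12\min\kappa)$ in every scenario, and impose further upper bounds in Steps 7 and 8.

The density (5) is continuous and lies between positive constants. For $e=1$ it has the form (1). Any conditional independence given $z$ must hold on the event that $\omega_0$ is the letter $0\in A_0$, which has positive probability. Faithfulness therefore follows from Step 1.

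**Step 5: equality of the observed laws.** The density of $x_1,\dots,x_T$ is $E\prod_tp(x_t\mid f^tz)$. Expand the absolutely and uniformly convergent series in (5). Each term factors into an expectation over $W$ and expectations over the independent letters $\omega_u$.

At time $t$, the letter $\omega_u$ can enter the bracket only through one feature of view $u-t$. Its factor is therefore the expectation of a product of features from distinct views, multiplied by $\rho(\theta_u\mid\omega_u)$ if $1\le u\le T$. By Lemma B.2a, every factor is independent of the scenario.

**Step 6: injectivity in the latent variable.** Suppose that $\int p(\cdot\mid z)\,\pi(dz)=0$ for a finite signed measure $\pi$. Integrate out $\theta$ and take Fourier coefficients in $y$ above the degree of $\kappa$. This gives $\int c_l\,d\pi=0$ for all but finitely many $l$.

By Lemma B.2b, $\pi$ annihilates every function $b(w)\prod_{|j|\le r}1_{a_j}(\omega_j)$, with arbitrary letters $a_j$. Hence $\pi=0$. Taking $\pi=\delta_z-\delta_{z'}$ gives (iii). Since $f$ is invertible, $L_{x_{t+1}|z_t}$ is injective.

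**Step 7: injectivity in the observed variable.** We show that the functions $p(\cdot\mid z)$ span a dense subspace of $C(\mathbb T^{e+d})$. The use of rapidly decreasing weights is in the spirit of Erdős & Straus (1953).

Fix $k$. Choose $n\ge k$ later than the creation of all features in $c_1,\dots,c_k$, and restrict to states whose letters all lie in $A_n$. There each $c_i$, $i\le k$, is a constant times $b(w)$ times a nonempty product of feature signs. So $c_1,\dots,c_k$ are linearly independent modulo functions of $w$.

Meanwhile, $\rho$ depends only on the noise signs of $\omega_0$. As these vary, it spans a space containing $\mathcal T_n$. Feature signs and noise signs can be varied separately. Thus, for each $l\le k$ and each real Fourier mode $\chi$ of degree at most $k$, some finitely supported signed measure $\pi$ satisfies

$$\int\Big[\kappa+\sum_{i\le k}\epsilon_ic_i\varphi_i\Big]\rho\;d\pi=\epsilon_l\varphi_l(y)\chi(\theta).$$

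These finitely many measures can be chosen independently of $H$ and of the $\epsilon_i$. Let $M_k$ be a nondecreasing bound on their total variations over all $G$. Require $\epsilon_iM_i\|c_i\|_\infty\le2^{-i}$ in every scenario. Including the terms $i>k$ then changes the integral by at most $2^{-k}\|\rho\|_\infty$.

Letting $k\to\infty$, the closed span contains every $\varphi_l\chi$. By (5) it then contains every $\rho(\cdot\mid a)$, and hence every $\chi$. This proves density.

Now suppose that $L_{x_{t-1}|x_{t+1}}g=0$. Put $U(z)=\int p(x\mid z)g(x)/p(x)\,dx$, where $p(x)$ is the marginal density. Then

$$\int p(\cdot\mid z)\,U(f^2z)\,\mu(dz)=0.$$

Step 6 gives $U=0$ almost everywhere. Continuity and full support give $U=0$ everywhere. The density just proved gives $g=0$, which completes (ii).

**Step 8: coordinates.** Put $R_a(u)=4^{-a}(2+u)$. The intervals $R_a([-\frac12,\frac32])$ are disjoint subsets of $[0,1]$. Code $\omega$ by

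$$u=\lim_rR_{\omega_0}\cdots R_{\omega_r}(0),\qquad u'=\lim_rR_{\omega_{-1}}\cdots R_{\omega_{-r}}(0).$$

This embeds $A^{\mathbb Z}$ homeomorphically in the plane, so (i) holds. The shift is the restriction of the map that equals $(u,u')\mapsto(R_a^{-1}u,R_au')$ on each open strip $R_a((-\frac12,\frac32))\times\mathbb R$.

Let $W$ be a point. Take a smooth $\zeta$ that equals $1$ on $[0,1]$ and is supported in $[-\frac12,\frac32]$. On the coded set, the indicator of $(\omega_0,\dots,\omega_r)=(a_0,\dots,a_r)$ is $\zeta(R_{a_r}^{-1}\cdots R_{a_0}^{-1}u)$. Its $C^k$ norm is at most $C_k4^{k\sum_ja_j}$. The same holds for negative indices, using $u'$.

Since $|v_\nu(a)|\le C_\nu2^{-a^2}$, summing these functions extends each $c_l$ smoothly to $\mathbb R^2$, with bounds uniform over scenarios. By (4), $\|q_i(\cdot\mid a)-1\|_{C^k}\le C'_k2^{-a^2}$, so $\rho$ extends in the same way. Finally, require $\epsilon_l\|c_l\varphi_l\|_{C^l}\le2^{-l}$. Then (5) converges in every $C^k$. ∎

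### B.4 Proof of Theorem 3.4 and Corollary 3.5

At zero entropy, Theorem 3.1b gives identifiability. Equivalent models have equal entropy, so part a) gives the converse.

**Part a).** Put $H_0=\frac12\min(\varepsilon,\operatorname{ent}(f))$. By F5, $f\cong W\times\Sigma$ with $\operatorname{ent}(W)<H_0$. Then $\operatorname{ent}(\Sigma)\ge H_0$. Theorem 3.3 gives one observed law for $f$ and for systems of every entropy in $[\operatorname{ent}(W)+H_0,\infty]$. This interval contains $[\varepsilon,\infty]$.

**Part b).** By F4, write $\Sigma\cong\prod_{k\ge1}\Sigma_k$, with each $\Sigma_k$ Bernoulli of finite positive entropy. The factors $W_n=W\times\Sigma_1\times\dots\times\Sigma_n$ increase to the whole system. By martingale convergence, any channel density is an $L^1$ limit of channel densities measurable with respect to these factors.

Approximating further by simple functions and positive trigonometric polynomials gives a map $\kappa$ as in B.3. Apply B.3 with $d=0$, common factor $W_n$, a small $\delta$, and $H_0\le\operatorname{ent}(\prod_{k>n}\Sigma_k)$. The resulting channel is close to the given one. Since $\operatorname{ent}(W_n)$ is finite, it has rivals of different entropies.

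**Part c).** By Theorem 3.2a, confusable systems have isomorphic Pinsker factors. Conversely, by part a), a factor of every system confusable with $f$ has zero entropy. It is also a factor of $f$ itself, and hence of its Pinsker factor.

**Corollary 3.5.** By F2, the Pinsker factor of $W_i\times\Sigma_i$ is $W_i$. Theorem 3.2a gives necessity, and Theorem 3.3 gives sufficiency. ∎

### B.5 Proof of Theorem 4.1

For each phase $j\in\mathbb Z_m$, we construct pairs $(v,v')$ of real trigonometric polynomials on the two tori, again called features. A *word* is a product $\prod_{t\in S}v_t(u+t\alpha)$, or its primed counterpart. Here the elements of $S\subset\mathbb Z$ are distinct modulo $m$, and $v_t$ has phase $t\bmod m$. The empty word is $1$. We maintain two properties.

- **(M)** Corresponding words have equal integrals whenever $S$ lies within $m$ consecutive integers.
- **(I)** On each side, the words with $S$ inside any given $2m$ consecutive integers are linearly independent.

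Both hold when there are no features.

**Step 1: adding a feature.** Prescribe a trigonometric polynomial $v$ of phase $j$ on one side. By translation invariance, (M) needs checking only when the new feature sits at time $j$. It then prescribes the inner products of $v'(u+j\alpha')$ with finitely many distinct old words, all with times in $(j-m,j+m)$. By (I), these equations have a trigonometric polynomial solution $v'$.

Add $\eta\cos2\pi Nu_1$ to both functions, where $\eta>0$ is arbitrary. Take $N$ larger than three times the degree of every word formed from the old features and $v,v'$. The added term is orthogonal to the old words, so (M) persists.

A new relation violating (I) would have the form

$$F_0+F_1\,v(u+t\alpha)+F_2\,v(u+(t+m)\alpha)=0,$$

where the $F_i$ are real combinations of old words. The frequencies near $N$ in $u_1$ give $F_1+e^{2\pi iNm\alpha_1}F_2=0$. Since $\alpha_1$ is irrational, the exponential is not real. Hence $F_1=F_2=0$, and then $F_0=0$. By the old (I), the relation is trivial. The primed side is identical.

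**Step 2: the channels.** Prescribe every real Fourier mode, at every phase and on each side, infinitely often, with $\eta\to0$. List the functions $1_{\{\text{phase}=j\}}v(u)$ as $c_l$, and their counterparts as $c'_l$. On each side they span a dense space of continuous functions. By (I), they are linearly independent together with $1$.

With common constants $\epsilon_l>0$, set

$$p(x\mid z)=1+\sum_l\epsilon_lc_l(z)\varphi_l(x),\qquad p'(x\mid z')=1+\sum_l\epsilon_lc'_l(z')\varphi_l(x).$$

For rapidly decreasing $\epsilon_l$, both densities are smooth and positive. The dense spans give (iii) and injectivity of the first operator, as in Step 6 of B.3. Linear independence supplies the measures used in Step 7, with $\kappa=\rho=1$, and so gives injectivity of the second.

Finally, condition on the initial phase and expand the density of $m$ consecutive observations. By (M), the two expansions agree term by term. ∎

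## C Assumption Discussions

**Relation to the spectral argument.** In our examples, three consecutive observations satisfy the boundedness, injectivity and distinctness conditions used in the Hu–Schennach argument for identification up to relabeling (restated by Deaner, 2023). A relabeling that matched the latent laws, $p(x_t\mid z_t)$ and $p(x_{t+1}\mid z_t)$ would, by (iii), conjugate the two systems. That is impossible when their entropies differ, so the argument needs an additional hypothesis.

In Appendix B.1 of NCDL, the step that fails here is Step 4. It treats $LDL^{-1}$ as a bounded spectral operator, where $L=L_{x_{t+1}|z_t}$ and $D$ is a multiplication operator. Injectivity does not justify this, because $L^{-1}$ can be unbounded. Theorems 3.1 and 3.2 do not use that step.

**Scope of the lower bound.** Theorem 3.4 gives a dense set of non-identifiable channels. It does not say that every channel fails. The smooth realization in Theorem 3.3 has infinitely many branches and a fractal state space. We do not claim that its noise satisfies NCDL's generation variability condition, which involves derivatives in $z$.

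## D Extended Related Work

**Filtering.** Furstenberg (1967) and Furstenberg et al. (1995) use disjointness to separate a signal from additive noise. The first assertion of Theorem 3.1 is a version of that principle. Lalley (1999) shows that Gaussian noise can prevent recovery of the orbit of a hyperbolic system. Our lower bound concerns the system itself, and holds when the observed law is known exactly.

**Observational equivalence.** Coarse observations can make chaotic systems look like stochastic ones (Werndl, 2009). Such observations merge states and violate (ii) and (iii). Theorem 3.3 obtains equal observed laws through channels that distinguish every two latent distributions.

**Discovery of dynamics.** Shumaylov et al. (2025) find that chaos helps to determine a vector field from exactly observed trajectories. Gassiat et al. (2020) identify the law of dependent, light-tailed signals under unknown additive noise, with no entropy restriction. The threshold found here arises when the noise law may depend on the state, as it does in NCDL.
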